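# Gaussian pre-determination of the rate of convergence of the Gibbs sampler can require exponentially many observations

Claude

*Autonomous unpublished manuscript*

Roberts and Sahu (2001) forecast the rate of convergence of the deterministic scan Gibbs sampler from the Hessian of the log posterior at its mode. They leave open how much data the forecast needs. This article shows that the answer can be exponential in the dimension. For any $0<r<s<1$ and all large $d$, we construct a design for the normal linear model with $d$ coefficients and unknown variance on which the forecast is $r$, while the true rate exceeds $s$ for every sample size $n$ from $d+5$ to $e^{cd}$. Here $c=c(r,s)>0$, the condition number of the design is bounded in terms of $s$, and the coefficients are updated singly or in three blocks. In this model both the exponential order and the number three are sharp: a given positive forecast is exact beyond a sample size at most exponential in $d$, and at most linear in $d$ for two blocks. A family of strongly log-concave targets shows the same failure, with three blocks, for $n$ between a power of $d$ and $e^{cd}$.

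KEY WORDS: Blocking; Gauss–Seidel matrix; Laplace approximation; Markov chain Monte Carlo; Non-normal matrix; Normal linear model.

## 1 Introduction

Let $K_n$ be the kernel of one sweep of a Gibbs sampler for a posterior $\pi_n$ based on $n$ observations. Its rate of convergence in total variation is
$$\rho_n=\sup_x\ \limsup_{t\to\infty}\|K_n^t(x,\cdot)-\pi_n\|^{1/t}.$$
Roberts and Sahu (2001) replace $\pi_n$ by its Gaussian approximation at the mode, whose rate $\rho$ is the spectral radius of an explicit matrix. They use $\rho$ to set run lengths and to choose between parameterizations. We call $\rho$ the *forecast*.

The theorem supporting their method concerns a different quantity. It says that in fixed dimension the time needed to reach a fixed accuracy approaches, to within one sweep, the corresponding Gaussian time. It is natural to want a version for rates, valid once $n$ exceeds some power of the dimension. The authors themselves list the required sample size, and the behaviour in high dimensions, as open questions.

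We show that no such version exists, even for the normal linear model with $d$ coefficients and the usual reference prior. For this model and $n\ge d+5$ we obtain the following.

- The forecast is never too large. If positive, it is exactly right if and only if $n$ is at least an explicit threshold determined by the design (Theorem 1).
- For a given positive forecast, the threshold is at most exponential in $d$. It is at most linear in $d$ when the coefficients form two blocks (Theorem 2).
- With three blocks, or single-site updating, there are designs whose forecast is as near 0 as we please, and whose true rate stays as near 1 as we please until $n$ is exponential in $d$ (Theorem 3).

Theorem 3 is the main result. Theorem 4 gives a counterpart for three-block samplers on strongly log-concave targets of bounded support, for $n$ above a power of $d$. Thus heavy tails are not the cause.

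The cause is a long transient. A Gaussian sampler can contract slowly for a number of sweeps proportional to $d$ before its spectral radius takes over. An unknown variance feeds a fraction of order $1/n$ of the remaining error back into every coordinate. This restarts the transient, and the slow contraction becomes permanent.

The closest earlier result is Theorem 3.1 of Rajaratnam and Sparks (2015), which gives the exact rate when all coefficients form one block. In our notation that rate is $d/(n-2)$, the one-block case of Theorem 1. Kamatani (2014) and Ascolani and Zanella (2024) develop the asymptotic approach further. The latter also note that convergence of the targets in total variation does not force the spectral gaps to converge. In our regression examples the rates do converge, and eventually coincide, so the obstruction is one of sample size. By contrast, Chak and Zanella (2025) obtain mixing bounds for the random scan in generalized linear models with $n\gtrsim d$.

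Several of our tools are borrowed. Polynomial eigenfunctions of Gibbs samplers are studied by Diaconis, Khare and Saloff-Coste (2008) and Khare and Zhou (2009). Propagation of convexity is familiar for ARCH processes; see Jourdain and Pagès (2019). Transients of Gauss–Seidel iterations are discussed by Trefethen and Embree (2005). Our construction starts from a nearly symmetric nilpotent matrix of the kind studied by Kahan (1973). Oswald (1994) used related matrices to bound Gauss–Seidel rates from below.

Section 2 describes the threshold and how to compute it, and Section 3 works through two explicit designs. The theorems and their proofs are collected in Section 4. Section 5 discusses their scope.

## 2 Methodology

### 2.1 The Model and its Gaussian Approximation

Consider
$$y\sim N(X\beta,\tau^{-1}I_n),\qquad \beta\in\mathbb R^d,\qquad p(\beta,\tau)\propto 1/\tau. \tag{1}$$
Assume that $X'X=nR$ with $R$ positive definite, and that the residual sum of squares $S$ is positive. A sweep draws $\tau$ and then the blocks of $\beta$, in a fixed order, from their full conditionals. Counts of blocks always refer to $\beta$ alone.

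Let $\hat\beta$ be the least squares estimate. Put $u=(nR/S)^{1/2}(\beta-\hat\beta)$, and write $\tau$ for $S\tau$ from now on. The posterior becomes
$$\tau\sim\chi^2_{n-d},\qquad u\mid\tau\sim N(0,\tau^{-1}I).$$
Its Gaussian approximation at the mode makes $\tau\sim N(n-2,2(n-2))$ and $u\sim N(0,I/(n-2))$ independent.

For $n\ge d^2$ the total variation error of this approximation is $O(d/\sqrt n)$. Indeed, the laws of $\tau$ differ by that amount, and the conditional laws of $u$ differ by $O(\sqrt d\,|\tau/(n-2)-1|)$. At the upper end of the range in Theorem 3 the error is therefore exponentially small in $d$.

Let $R_L$ be the block lower triangle of $R$, including the block diagonal $D$, and set
$$B=I-R_L^{-1}R,\qquad A=R^{1/2}BR^{-1/2}.$$
By Roberts and Sahu (1997), given $\tau$ the updates of $\beta$ move $u$ to a $N(Au,\tau^{-1}(I-AA'))$ variable. The forecast is the spectral radius $\rho=\rho(B)=\rho(A)$. It depends on neither $n$ nor $y$.

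Since $R_L+R_L'-R=D$, we have
$$I-A'A=R^{1/2}(R_L')^{-1}DR_L^{-1}R^{1/2}. \tag{2}$$
Hence $\|A\|<1$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### 2.2 Rate of Convergence

Write $a_t=\|A^t\|_F^2$, a non-increasing sequence with $a_0=d>a_1$. For $\rho^2<\xi\le1$ define
$$N(\xi)=2+\sum_{t\ge0}\frac{a_t-a_{t+1}}{\xi^{t+1}}=d+2+(1-\xi)\sum_{t\ge0}\frac{a_t}{\xi^{t+1}}. \tag{3}$$
The first form shows that $N$ is continuous and strictly decreasing, with $N(1)=d+2$. The second, with $a_t\ge\rho^{2t}$, shows that $N(\xi)\to\infty$ as $\xi\downarrow\rho^2$.

So for $n>d+2$ there is a unique $\lambda_n\in(\rho^2,1)$ with $N(\lambda_n)=n$. Theorem 1 states that $\rho_n=\max\{\rho,\lambda_n\}$ when $n\ge d+5$. If $\rho>0$, the threshold for an exact forecast is therefore $N(\rho)$.

A standard identity for contractions gives another expression for $N$. For $|z|^2=\xi<1$ let $\Phi(z)=(zI-A)^{-1}(I-\bar zA)$. Multiplying out,
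$$\Phi\Phi^*-I=(1-\xi)(zI-A)^{-1}(I-AA')\{(zI-A)^{-1}\}^*. \tag{4}$$
Expanding the resolvent in powers of $1/z$ and averaging over the circle $|z|^2=\xi$ gives
$$\operatorname{ave}\ \operatorname{tr}(\Phi\Phi^*-I)=(1-\xi)\{N(\xi)-2\}. \tag{5}$$

### 2.3 Implementation

In model (1), a forecast can be checked before any sampling is done.

```
STEP I:    Form A, and compute its spectral radius ρ.
STEP II:   Choose a positive ξ with ρ ≤ ξ < 1, and solve ξM − A'MA = I.
STEP III:  Compute N(ξ) = d + 2 + (1 − ξ) tr M.
STEP IV:   For n ≥ d + 5, the true rate is at most ξ exactly when n ≥ N(ξ).
```

## 3 Examples

Both examples use single-site updating and arise in the same way. Let $W$ be strictly upper triangular with $\|W\|<1$, and put $\Delta=(I-W'W)^{1/2}$. Then
$$R=(I-W)^{-1}+(I-W')^{-1}-I=(I-W')^{-1}\Delta^2(I-W)^{-1}$$
is a correlation matrix with $R_L=(I-W')^{-1}$. Direct calculation gives
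$$\Lambda(z):=(zI-B)(I-W)=zI+(1-z)W-W'W. \tag{6}$$
By (2), $I-A'A$ has the same eigenvalues as $R_L^{-1}R(R_L')^{-1}=\Delta^2$. So $A$ and $W$ have the same singular values.

### 3.1 Autoregressive Design Example

Here the threshold is quadratic in $d$. Let $d\ge2$ and $R_{ij}=\phi^{|i-j|}$ with $0<\phi<1$, so that $W$ has $\phi$ on its superdiagonal and zeros elsewhere.

The matrix (6) is triangular. Hence $A$ has eigenvalues $0,\phi^2,\dots,\phi^2$, and $\rho=\phi^2$. The matrix $V=A/\phi$ has singular values $0,1,\dots,1$, so $I-VV'$ has rank one.

Apply (4) and (5) to $V$. In the rank one case the trace in (5) equals $|\det\Phi(z)|^2-1=|\Theta(1/\bar z)|^2-1$, where
$$\Theta(w)=w\left(\frac{w-\phi}{1-\phi w}\right)^{d-1}=\sum_j\theta_jw^j.$$
Therefore
$$\sum_j\theta_j^2\xi^{-j}=1+(1-\xi)d+(1-\xi)^2\sum_t\xi^{-t-1}\|V^t\|_F^2.$$
Expansion at $\xi=1$ yields $\sum j\theta_j^2=d$ and $\sum_t\|V^t\|_F^2=\frac12\sum j(j+1)\theta_j^2$.

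On the unit circle, $|d\Theta/dw|=1+(d-1)(1-\phi^2)/|w-\phi|^2$. Its mean square is
$$\sum j^2\theta_j^2=2d-1+(d-1)^2\,\frac{1+\rho}{1-\rho}.$$
Substitution in (3) gives
$$N(\rho)=d+2+\frac{(1+\rho)(d-1)^2+(1-\rho)(3d-1)}{2\rho}.$$

### 3.2 Interleaved Design Example

A modest change makes the threshold exponential. Index the covariates by $0,\dots,2m$, so that $d=2m+1$. Let $W_{i,i+1}=b=6^{-1/2}$ and $W_{2j,2j+2}=1/2$, with all other entries zero. The even covariates then have autoregressive correlations with parameter $2/3$. Each odd covariate has correlation $b$ with its two neighbours.

The matrix $W'W$ is block diagonal, with one zero block of order 1 and $m$ blocks of order 2 and trace $7/12$. Hence $\|W\|^2\le7/12$. The matrix $\Lambda(z)$ is block upper triangular. Its diagonal blocks are $z$ and $m$ copies of
$$\begin{pmatrix}z-1/6&b(1/2-z)\\-b/2&z-5/12\end{pmatrix},$$
which has determinant $(z-1/3)^2$. So the forecast is $\rho=1/3$ for every $m\ge1$.

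Back substitution in $\Lambda(z)x=(0,\dots,0,1)'$ gives
$$x_0=\frac{\gamma(z)^m}{z},\qquad \gamma(z)=\frac{(1-z)(1-4z)}{6(z-1/3)^2}.$$
Now $A$ is orthogonally similar to $\Delta(I-W)^{-1}B(I-W)\Delta^{-1}$, and so
$$\|\Lambda(z)^{-1}\|\le\|\Delta^{-1}\|\,\|(I-W)^{-1}\|\,\|(zI-A)^{-1}\|\le7\,\|(zI-A)^{-1}\|.$$
For real $z$ with $1/3\le\xi<z^2<1$, the Cauchy–Schwarz inequality gives
$$\|(zI-A)^{-1}\|^2\le\frac{\xi}{z^2-\xi}\sum_t\frac{a_t}{\xi^{t+1}}.$$
Consequently
$$N(\xi)\ge\frac{(1-\xi)(z^2-\xi)}{49\,\xi}\,|\gamma(z)|^{d-1}.$$
The choices $(\xi,z)=(1/3,0.58)$ and $(1/2,-0.71)$ give
$$N(1/3)>10^{-4}(1.5)^{d-1},\qquad N(1/2)>10^{-5}(1.005)^{d-1}.$$
Thus the true rate even exceeds $1/2$ over an exponentially long range of sample sizes. Table 1 compares the thresholds at $d=303$, the dimension of the largest example of Roberts and Sahu (2001).

| Design and updating | Smallest $n\ge d+5$ with $\rho_n=\rho$ |
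|---|---|
| Any design, two blocks (Theorem 2) | at most 1366 |
| Autoregressive, single-site | 183621 |
| Interleaved, single-site | more than $10^{49}$ |

Table 1: Thresholds for samplers with $d=303$ and the same forecast $\rho=1/3$.

## 4 Theoretical Justification

### 4.1 The Exact Rate

**Theorem 1** *In model (1) with $n\ge d+5$, for any blocking and any fixed order of the blocks,*
$$\rho_n=\max\{\rho,\lambda_n\}.$$
*In particular, if $\rho\le\xi<1$ and $\xi>0$, then $\rho_n\le\xi$ if and only if $n\ge N(\xi)$.*

**Proof:** The law of $(\tau,u)$ after $t$ sweeps is obtained from the law of $u$ after $t-1$ sweeps by a fixed kernel. Its distance from equilibrium therefore lies between the distances for $u$ at times $t$ and $t-1$. So it suffices to study the chain $u_t$.

Since $\tau\mid u\sim\chi_n^2/(1+|u|^2)$, this chain has transition operator
$$Pf(u)=\mathbb E f\{Au+(1+|u|^2)^{1/2}\zeta\},$$
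where $\zeta$ is symmetrically distributed with $\mathbb E\zeta\zeta'=(I-AA')/(n-2)$. Its stationary density is $\pi(u)\propto(1+|u|^2)^{-n/2}$. This has mean zero, covariance $I/(n-d-2)$, and finite moments of all orders below $n-d$.

At stationarity, given the intervening $\tau\sim\chi^2_{n-d}$, the pair $(u_0,u_1)$ is Gaussian with covariance
$$\tau^{-1}\begin{pmatrix}I&A'\\A&I\end{pmatrix}.$$
Two things follow. First, the adjoint $P^*$ in $L^2(\pi)$ has the same form as $P$, with $A'$ in place of $A$. Second, the density of $P(x,\cdot)$ with respect to $\pi$ is
$$k_x(u)\propto(1+|u|^2)^{n/2}\{1+q(x,u)\}^{-(n+d)/2},$$
where $q$ is a positive definite quadratic form on $\mathbb R^{2d}$. For fixed $x$, both $k_x$ and its Hessian are bounded.

Put $g_t=(P^*)^{t-1}(k_x-1)$, so that $\|P^t(x,\cdot)-\pi\|=\int|g_t|\,d\pi$. In this proof, constants $C$ may depend on anything except $t$ and $u$.

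*A quadratic eigenfunction.* Write $\lambda=\lambda_n$ and $M=\sum_t\lambda^{-t-1}(A')^tA^t$. Then $M$ is positive definite and $\lambda M=A'MA+I$. By (3),
$$\operatorname{tr}\{M(I-AA')\}=N(\lambda)-2=n-2.$$
Hence $P(u'Mu)=\lambda u'Mu+1$, and $h(u)=u'Mu-(1-\lambda)^{-1}$ satisfies $Ph=\lambda h$. Transposing $A$ does not change $a_t$. So $P^*$ has an eigenfunction $h^*$ of the same form, with the same eigenvalue.

*Upper bound.* Let $f$ be convex with at most quadratic growth. The function $(v,\sigma)\mapsto\mathbb Ef(v+\sigma\zeta)$ is jointly convex and even in $\sigma$, so it is non-decreasing for $\sigma\ge0$. Since $(1+|u|^2)^{1/2}$ is convex, $P^*f$ is convex.

Choose $C_0$ so that both $C_0h^*\pm g_1$ are convex. Applying $(P^*)^{t-1}$ shows that both $f_t\pm g_t$ are convex, where $f_t$ is the homogeneous quadratic part of $C_0\lambda^{t-1}h^*$.

Let $\ell_\pm$ be affine functions supporting $f_t\pm g_t$ at the origin. Their sum supports $2f_t$ there, and so vanishes identically. It follows that
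$$|g_t(u)-\ell_+(u)|\le f_t(u)\le C\lambda^t|u|^2.$$
We also know that $\int g_t\,d\pi=0$ and $\int ug_t\,d\pi=A^tx$. Since $\pi$ has third moments, the constant term of $\ell_+$ is $O(\lambda^t)$ and its gradient is $(n-d-2)A^tx+O(\lambda^t)$.

Let $\theta=\max\{\rho,\lambda\}$. For every $\theta_1>\theta$ we obtain
$$|g_t(u)|\le C\theta_1^t(1+|u|^2). \tag{7}$$
Integration gives $\rho_n\le\theta$.

*Lower bound.* The operator $P$ has a polynomial eigenfunction $f$ of degree at most two whose eigenvalue has modulus $\theta$. This is either $h$ or a complex linear function given by a left eigenvector of $A$. As $\theta<1$, we have $\int f\,d\pi=0$.

Choose $x$ with $f(x)\ne0$. By Hölder's inequality and (7),
$$\theta^t|f(x)|=\Big|\int fg_t\,d\pi\Big|\le\Big(\int|g_t|\,d\pi\Big)^{1/4}\Big(\int|f|^{4/3}|g_t|\,d\pi\Big)^{3/4}\le C\theta_1^{3t/4}\Big(\int|g_t|\,d\pi\Big)^{1/4}.$$
The last step needs moments of order $14/3$, which exist because $n-d\ge5$. Thus $\rho_n\ge\theta^4/\theta_1^3$. Let $\theta_1\downarrow\theta$. □

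### 4.2 Sufficient Sample Sizes

**Theorem 2** *Suppose that $\rho\le\xi<1$ and $\xi>0$. Then*
$$N(\xi)\le2+\frac{(9/\xi)^d}{1-\xi}.$$
*If $\beta$ is updated in two blocks, then $N(\xi)\le2+3d/(2\xi)$.*

**Proof:** By (4), all eigenvalues of $\Phi\Phi^*$ are at least 1. Hence $\operatorname{tr}(\Phi\Phi^*-I)\le|\det\Phi|^2-1$. If $\mu$ is an eigenvalue of $A$ and $|z|^2=\xi$, then
$$\frac{|1-\bar z\mu|}{|z-\mu|}\le\frac{1-|z||\mu|}{|z|-|\mu|}\le\frac{1-\xi^{3/2}}{\xi^{1/2}-\xi}\le\frac3{\sqrt\xi}.$$
The first bound now follows from (5).

A linear change of coordinates within blocks replaces $A$ by an orthogonally similar matrix. With two blocks, canonical coordinates therefore reduce $A$ to a direct sum of a zero matrix and at most $d/2$ bivariate pieces.

A piece with squared correlation $p$ has eigenvalue $p\le\rho$. It is a product of two rank one projections, so it contributes $p^{2t-1}$ to $a_t$ for $t\ge1$. Its contribution to the last sum in (3), over $t\ge1$, is
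$$\frac{p}{\xi(\xi-p^2)}\le\frac1{\xi(1-\xi)}.$$
The term $t=0$ equals $d/\xi$, and the second bound follows. □

### 4.3 Necessary Sample Sizes

We can now state the main result.

**Theorem 3** *Let $0<r<s<1$. There are $c>0$ and $d_0$ such that, for every $d\ge d_0$, some correlation matrix $R$ of order $d$, partitioned into three blocks, has the following properties.*

1. *Its diagonal blocks are identity matrices, and its condition number is at most $16/(1-s)$.*
2. *The forecast is $\rho=r$.*
3. *$N(s)>e^{cd}$.*

*Consequently, in model (1) with this $R$, the true rate satisfies $\rho_n>s$ whenever $d+5\le n\le e^{cd}$.*

By property 1 the coefficients within a block are conditionally independent. The three-block and single-site samplers are thus the same Markov chain.

The proof rests on the following lemma. It shows that three blocks suffice to reproduce any matrix close to a positive definite contraction, with a tolerance that does not depend on the dimension.

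**Lemma 1** *Let $0<r<a<1$. There is $\delta=\delta(r,a)>0$ with the following property. Let $H$ be a symmetric matrix of any order $m$ with eigenvalues in $[r,a]$, and let $T$ be a real matrix with $\|T-H\|\le\delta$. Then there is a correlation matrix $R$ with three identity diagonal blocks of order $m$, and with eigenvalues in $[(1-a)/4,2]$, for which*
$$\rho(T)\le\rho(B)\le\max\{\rho(T),r\},\qquad\|B^t\|\ge\|T^t\|\quad(t\ge0).$$

**Proof:** Take $\delta=\eta^2$, where $\eta$ is small in terms of $r$ and $a$. Implied constants below depend only on $r$ and $a$. Put $U=H^{1/2}$ and $E=(H-T)/\eta$, so that $\|E\|\le\eta$. We may assume that $\|T\|\le(1+a)/2$, and then
$$\|(I-T)^{-1}U^{-1}\|\le\kappa:=\frac{2}{(1-a)\sqrt r}.$$

Consider the equation
$$Y'=\{(E'+\eta I)T-\eta Y'Y\}(I-T)^{-1}U^{-1}.$$
On the ball $\|Y\|\le1$ its right side has norm at most $3\eta\kappa$ and Lipschitz constant at most $2\eta\kappa$. If $3\eta\kappa<1$, the contraction principle gives a solution with $\|Y\|=O(\eta)$. With $Z=E+UY$, the equation becomes
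$$Y'U+\eta Y'Y=(Z'+\eta I)T. \tag{8}$$

Define
$$R=\begin{pmatrix}I&U&Y\\U&I&Z\\Y'&Z'&I\end{pmatrix}.$$
Since $Y$ and $Z$ have norm $O(\eta)$, the eigenvalues of $R$ are within $O(\eta)$ of $[1-\sqrt a,1+\sqrt a]$. They therefore lie in the stated interval for small $\eta$.

As $\det R_L=1$, block elimination gives
$$\det(zI-B)=\det\begin{pmatrix}zI&U&Y\\zU&zI&Z\\zY'&zZ'&zI\end{pmatrix}=z^m\det\begin{pmatrix}zI-H&E\\zZ'-Y'U&zI-Y'Y\end{pmatrix}.$$
In the last matrix, add $\eta$ times the second block column to the first. By (8), the entries of the first column become $zI-T$ and $(Z'+\eta I)(zI-T)$. One further row operation yields
$$\det(zI-B)=z^m\det(zI-T)\det\{zI-Y'Y-(Z'+\eta I)E\}.$$
The roots of the last factor are $O(\eta^2)$, so they have modulus below $r$ for small $\eta$. This proves the claim about $\rho(B)$.

Finally, apply $B$ block by block to a vector $(w,v,\eta v)$. The new first block is $w_1=-(U+\eta Y)v$. The second is $-Uw_1-\eta Zv=(H-\eta E)v=Tv$. The third is $-Y'w_1-Z'Tv$, which equals $\eta Tv$ by (8). Starting from $w=0$ and iterating gives $\|B^t\|\ge\|T^t\|$. □

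**Proof of Theorem 3:** Put $a=(1+s)/2$, so that $a^2>s$, and take $\delta$ from Lemma 1.

Let $J$ be the strictly upper triangular matrix of order $k$ with $J_{ij}=1/(j-i)$ for $j>i$, and let $G=(J+J')/2$. Hilbert's inequality states that $\|J-J'\|\le\pi$, so $\|J-G\|\le\pi/2$. Testing $G$ on a constant vector gives
$$\|G\|\ge\sum_{j=1}^{k-1}\frac{k-j}{jk}\ge\log k-1.$$
Hence we can fix $k$, depending only on $r$ and $s$, such that
$$T_0=rI+(a-r)\frac{J^2}{\|G\|^2},\qquad H_0=rI+(a-r)\frac{G^2}{\|G\|^2}$$
satisfy $\|T_0-H_0\|\le\delta/2$. All eigenvalues of $T_0$ equal $r$. Those of $H_0$ lie in $[r,a]$, and $H_0v=av$ for some unit vector $v$.

Let $\ell=\lfloor d/(3k)\rfloor$, and let $H$ be the direct sum of $\ell$ copies of $H_0$. Let $T$ be block bidiagonal, with $\ell$ diagonal blocks equal to $T_0$ and superdiagonal blocks equal to $H_0-T_0$. Then $\|T-H\|\le\delta$ and $\rho(T)=r$.

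By induction on $t$, the first $\ell-t$ blocks of $T^t(v,\dots,v)$ all equal $a^tv$. In particular,
$$\|T^{\ell-1}\|^2\ge a^{2\ell-2}/\ell.$$

Apply Lemma 1, and add to the third block $d-3k\ell$ covariates orthogonal to all others and to each other. This only appends a zero block to $B$. Properties 1 and 2 follow, because $8/(1-a)=16/(1-s)$.

The bound on the condition number gives $a_t\ge\|A^t\|^2\ge(1-s)\|B^t\|^2/16$. Keeping only the term $t=\ell-1$ in (3),
$$N(s)\ge\frac{(1-s)^2}{16\,\ell}\left(\frac{a^2}{s}\right)^{\ell}.$$
Property 3 thus holds for large $d$, with any $c<(3k)^{-1}\log(a^2/s)$. The final assertion follows from Theorem 1. □

### 4.4 Log-Concave Targets

The posterior in (1) has polynomial tails in $\beta$. To see that this is immaterial, consider instead
$$\pi_n(\beta)\propto(1-\beta'R\beta)_+^{n/2}. \tag{9}$$
The Hessian of $-\log\pi_n$ equals $nR$ at the mode and is at least $nR$ throughout the support. So the target is strongly log-concave, and its forecast is again $\rho(B)$.

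**Theorem 4** *Let $0<r<s<1$. There are positive $c$, $K$ and $d_0$ such that, for every $d\ge d_0$, some correlation matrix $R$ with three blocks and condition number at most $32/(1-s)$ has the following property. The forecast for (9) is $r$, while the three-block Gibbs sampler has $\rho_n\ge s$ whenever $d^K\le n\le e^{cd}$.*

**Proof:** Put $s_2=(1+s)/2$ and $s_1=(s+s_2)/2$. Take $R$ from Theorem 3 applied to $(r,s_2)$, and let $c$ be half the constant given there. We shall choose $K\ge2$. Constants $C$ now depend only on $s$, and $d$ is large.

*Second moments.* Let $u=R^{1/2}\beta$. An update of block $i$, of size $d_i$, leaves $\Pi_iu$ fixed for a certain orthogonal projection $\Pi_i$, and $A=\Pi_3\Pi_2\Pi_1$. The update is
$$u\mapsto\Pi_iu+(1-|\Pi_iu|^2)^{1/2}\zeta,$$
where $\zeta$ has density proportional to $(1-|\zeta|^2)_+^{n/2}$ on the range of $I-\Pi_i$. Thus $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta'=\epsilon_i(I-\Pi_i)$, with $\epsilon_i=(n+d_i+2)^{-1}\in[1/(2n),1/n]$.

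The difference $\Sigma$ between the second moment matrices of two laws is therefore mapped to
$$L_i\Sigma=\Pi_i\Sigma\Pi_i-\epsilon_i\operatorname{tr}(\Pi_i\Sigma)(I-\Pi_i).$$
Starting points $x$ and $0$ give $\Sigma=xx'$, and such matrices span the symmetric matrices. Since $|u|\le1$, it follows that $\rho_n$ is at least the spectral radius of $L=L_3L_2L_1$ on that space.

*A determinant.* Extend $\Pi_i$ and $\epsilon_i$ to all integers with period 3. Put
$$w_{ji}=\|\Pi_j\cdots\Pi_{i+1}(I-\Pi_i)\|_F^2=\|\Pi_j\cdots\Pi_{i+1}\|_F^2-\|\Pi_j\cdots\Pi_i\|_F^2$$
for $j>i$, and $w_{ji}=0$ otherwise. For $j>i$ this is non-increasing in $j$. Moreover, for $i,j\in\{1,2,3\}$ and $t\ge1$,
$$\sum_{l<j}w_{jl}\le d,\qquad\sum_{l=1}^3w_{3t+3,l}=a_t-a_{t+1},\qquad w_{j+3t,i}\le a_{t-1}. \tag{10}$$
The first two relations come from telescoping. The third holds because the product contains the factor $A^{t-1}$.

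For $|z|<r^{-2}$ define a $3\times3$ matrix $F(z)$ and a function $\Psi(z)$ by
$$F_{ji}(z)=\epsilon_i\sum_{t\ge0}w_{j+3t,i}z^t,\qquad\Psi(z)=\det\{I+F(z)\}.$$
As $F(0)$ is strictly triangular, $\Psi(0)=1$.

If $\Psi(z)=0$, then $1/z$ is an eigenvalue of $L$. To see this, take a non-zero null vector $(y_1,y_2,y_3)$ of $I+F(z)$ and extend it by $y_{j-3}=zy_j$. For $0\le j\le3$ set
$$\Sigma_j=-\sum_{i\le j}\epsilon_iy_i\,\Pi_j\cdots\Pi_{i+1}(I-\Pi_i)\Pi_{i+1}\cdots\Pi_j.$$
The series converges by (10). For $j=1,2,3$ we have
$$\operatorname{tr}(\Pi_j\Sigma_{j-1})=-\sum_{i<j}\epsilon_iw_{ji}y_i=y_j,$$
and hence $\Sigma_j=L_j\Sigma_{j-1}$. Also $\Sigma_0=z\Sigma_3$, and $\Sigma_0\ne0$ because $y\neq0$.

It remains to show that $\Psi$ has a zero in $|z|\le1/s$.

*Existence of a zero.* Suppose it has none, and let $g=\log\Psi$ on this disc, with $g(0)=0$. By (10), (3) and Theorem 2, the entries of $F$ are bounded there by $e^{Cd}$. So $\operatorname{Re}g\le Cd$, and the Borel–Carathéodory inequality gives $|g|\le Cd$ on $|z|\le1/s_1$.

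On $|z|\le1$ the entries of $F$ are at most $d/n$ in modulus, by (10). So $|g|\le Cd/n$ there. Hadamard's three circles theorem now provides $\alpha=\alpha(s)\in(0,1)$ such that $|g|\le Cdn^{-\alpha}$ on $|z|\le1/s_2$. With $K=2/\alpha$ we conclude that
$$|\Psi(z)-1|\le C/d\qquad(|z|\le1/s_2). \tag{11}$$

On the other hand, (10), the monotonicity of $w_{ji}$ and Theorem 3 give
$$\operatorname{tr}F(1/s_2)\ge\frac1{2n}\sum_{t\ge1}\frac{a_t-a_{t+1}}{s_2^t}\ge\frac{s_2\{N(s_2)-2\}-d}{2n}\ge1.$$
Since $\operatorname{tr}F(0)=0$, for any $\nu\in(0,1)$ there is $x\in[0,1/s_2]$ with $\operatorname{tr}F(x)=\nu$.

We next compare each entry of $F(x)$ with the diagonal entry in its column. For $j>i$ use $w_{j+3t,i}\le w_{i+3t,i}$ when $t\ge1$. For $j<i$ use $w_{j+3t,i}\le w_{i+3t-3,i}$ when $t\ge2$. In each case the one remaining non-zero coefficient $w$ is at most $d$. Hence
$$0\le F_{ji}(x)\le\{F_{ii}(x)+d/n\}/s_2.$$
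Once $d/n\le\nu$, every entry is at most $2\nu/s_2$, and so $\Psi(x)\ge1+\nu-C\nu^2$. Fixing $\nu$ small in terms of $s$ gives $\Psi(x)\ge1+\nu/2$. This contradicts (11) for large $d$. □

## 5 Discussion

An accurate normal approximation to the posterior does not guarantee an accurate rate of convergence. In the normal linear model, the worst-case sample size needed to validate a forecast changes from linear to exponential in $d$ on passing from two blocks to three. Any general guarantee for rates that covers this model, or the targets (9), must therefore allow exponentially large samples.

Comparisons between samplers are affected too. Take a design from Theorem 3, and a linear reparameterization with two blocks and forecast $r_1\in(r,s)$. By Theorems 1 and 2 its true rate is $r_1$ once $n\ge\max\{d+5,\,2+3d/(2r_1)\}$. From there up to $n=e^{cd}$, the forecasts rank the two samplers in the wrong order.

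The results have limits. They concern rates for deterministic scans, and do not conflict with the theorem of Roberts and Sahu (2001) on times to a fixed accuracy. The constant $c$ in Theorem 3 is very small, although Section 3.2 shows that a milder failure occurs at realistic dimensions. The matching upper bound is proved only for model (1). Finally, our designs are chosen to be difficult, and we have not determined the threshold for random designs.
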